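\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dm}{\mathcal E}
\newcommand{\dv}{\mathcal V}
\newcommand{\cala}{\mathcal A}
\newcommand{\err}{\mathsf e}

\title{How many training sets is one dataset worth?\\ Measuring bias and variance under Bregman divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
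\maketitle

\begin{abstract}
Under a Bregman divergence, the bias and variance of a learning algorithm are defined through a mean over training sets taken in dual space. \citet{adlam2022} showed that conditioning on the one available training set distorts both terms. We determine how far any method can remove this distortion, when the algorithm is trained on $n$ points, $n+m$ points are available, and the dual predictions are bounded. (a) For every Bregman divergence, the data are worth $\Theta(m/\sqrt n)$ independent training sets: up to exponentially small terms, the minimax systematic error is bounded above and below by polynomial approximation errors of the dual generator, at degrees of this order. In particular, $2n$ points are worth about $\sqrt n$ training sets rather than two. (b) For the cross-entropy loss, systematic error $\varepsilon$ is attainable if and only if $m\gtrsim\sqrt n\log(1/\varepsilon)$. (c) From this threshold up to a small constant fraction of $n$, the smallest variance with which it can be attained is $\exp\Theta(\frac nm\log^2\frac1\varepsilon)$. One black-box construction gives all the upper bounds, and the lower bounds hold even for estimators that know the algorithm completely.
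\end{abstract}

\section{Introduction}

A learning algorithm $\cala$ receives a training set $T$ of $n$ independent points from an unknown distribution $\mu$, together with a random seed. Its prediction $X$ at a fixed test input is a random variable. When the loss is a Bregman divergence $D$, the expected loss against a label $y$ splits into two parts~\citep{pfau2013,adlam2022}:
\begin{align}
\E D[y\|X] =&~ D[y\|\dm X] && \textit{(Bias)} \label{eq:bv}\\
&+\E D[\dm X\|X]. && \textit{(Variance)}\notag
\end{align}
The \emph{central prediction} $\dm X$ is obtained by mapping $X$ to a dual space, averaging over training sets and seeds, and mapping back. For the cross-entropy loss, it is the softmax of the expected logits.

To use \eqref{eq:bv} as a diagnostic, one has to measure its terms. Seeds can be redrawn at will, but training sets cannot. \citet{adlam2022} computed the effect of holding $T$ fixed: part of the variance is then counted as bias. Their formula describes one particular estimator, and leaves open whether a better use of the data would avoid the error.

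Suppose that we hold $m$ spare points in addition to the $n$ that the algorithm consumes. We could cut the data into $\lfloor 1+m/n\rfloor$ disjoint training sets. For the squared error, two such sets give an unbiased estimate of the variance. For other divergences, the variance is a non-polynomial function of the dual mean, and the number of independent training sets required grows with the desired accuracy. This leads to the question we answer: \emph{how many independent training sets can $n+m$ points replace, if nothing is assumed about the algorithm's stability or about the distribution?}

The answer is of order $m/\sqrt n$. Each additional training set can be simulated, in expectation, at a cost of about $\sqrt n$ points, and no method can do it more cheaply.

\subsection{Related work}

The decomposition \eqref{eq:bv} is due to \citet{pfau2013}. \citet{adlam2022} expressed it in dual space and analyzed conditional estimates. \citet{yang2020} measured bias and variance of classifiers by splitting the data. \citet{gupta2022} pointed out that splitting cannot reach the full training size, proposed an iterated bootstrap, and found that it still underestimates the variance on CIFAR-10. For non-quadratic divergences, splitting is the only approach we know of with a guarantee for arbitrary algorithms.

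More is known for the ordinary variance. The variance of an $n$-sample statistic has an unbiased estimator from $2n$ points (see, e.g.,~\citep{fuchs2013}), the jackknife is biased upwards~\citep{efron1981}, and the variance of cross-validation has no universally unbiased estimator~\citep{bengio2004}. \citet{kim2023} and \citet{luo2024} bound the power of black-box tests of an algorithm's stability and risk. Those two quantities have unbiased estimators from $n+O(1)$ points, so the obstacle studied here does not arise for them.

Polynomial approximation and moment matching are standard tools for estimating nonlinear functionals from independent observations~\citep{lepski1999,cai2011,wu2019}. We also use the polynomials of degree about $\sqrt n$ developed for approximate inclusion-exclusion and the OR function~\citep{linial1990,kahn1996,buhrman1999}. The closest use of these that we know is by \citet{nadimpalli2024}, who estimate $|\E f|$ for a Boolean function $f$ from its values on a random Hamming ball of radius about $\sqrt n$. There the distribution is known, so an approximation of $\E f$ can be computed and passed through any nonlinearity. Here $\mu$ is unknown, and the cost of the nonlinearity is the quantity to be determined.

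Our proofs borrow three further ideas. Alternating an operator with approximate projections onto a stationary state is a technique from quantum walk search~\citep{magniez2011}. Our way of avoiding a logarithmic loss when these approximations are multiplied is modeled on robust polynomials~\citep{sherstov2013}. Our main lower bound uses threshold secret sharing~\citep{shamir1979}; the connection between secret sharing and approximate degree was developed in~\citep{bogdanov2016}.

\subsection{Contributions}

\begin{itemize}[leftmargin=*]
\item We give an estimator that retrains $\cala$ along one path of overlapping training sets, and matches the systematic error attainable from order $m/\sqrt n$ independent ones (Theorem~\ref{thm:upper}).
\item We prove that this exchange rate is optimal, for every Bregman divergence and over the whole range of $m$ (Theorem~\ref{thm:main}).
\item For the cross-entropy loss, we determine the tradeoff between the number of spare points, the systematic error and the variance of the estimator, up to constants in the exponent (Theorem~\ref{thm:ce}).
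\end{itemize}
All proofs are in Appendix~\ref{app:proofs}.

\section{Background}

\subsection{The decomposition in dual space}

Let $F$ be a convex function of Legendre type on an open convex subset of $\R^d$, with divergence $D[y\|x]=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. Write $F^*$ for its convex conjugate and $x^*=\nabla F(x)$. Following~\citep{adlam2022}, the central prediction is $\dm X=\nabla F^*(\E X^*)$ and the variance is $\dv X=\E D[\dm X\|X]$. Since $D[y\|x]=F(y)+F^*(x^*)-\langle y,x^*\rangle$, we have
\begin{align}
\dv X&=\E F^*(X^*)-F^*(\E X^*),\label{eq:var}\\
D[y\|\dm X]&=F(y)-\langle y,\E X^*\rangle+F^*(\E X^*),\label{eq:bias}\\
\E_T D[\dm X\|\dm(X\mid T)]&=\E F^*(\E[X^*\mid T])-F^*(\E X^*).\label{eq:gap}
\end{align}
The last line is the amount by which conditional estimates misstate the bias and the variance~\citep{adlam2022}.

We fix a compact box $K$, with nonempty interior, inside the open dual domain. An \emph{algorithm} is any measurable map from $n$ points of a standard Borel space, and a seed, to a prediction $X$ with $X^*\in K$.

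\begin{example}\label{ex:ce}
For the cross-entropy loss on $d+1$ classes, $X^*$ is the vector of logits relative to a reference class, and $F^*(z)=\log(1+\sum_ie^{z_i})$. We take $K=[-R,R]^d$ with $R\ge1$.
\end{example}

We also fix $\rho\in(0,1)$, and write $\rho K$ for the box shrunk by the factor $\rho$ about its center. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $F$, $K$ and $\rho$.

\subsection{Estimators and their offset}

An \emph{estimator} is a possibly randomized function $\hat V$ of $N=n+m$ independent points from $\mu$, integrable under every $\mu$. It may depend on $\cala$ in any way. To avoid a clash with the bias in \eqref{eq:bv}, we call its systematic error $|\E\hat V-\dv X|$ the \emph{offset}.

\begin{definition}
For $b\in[1,\infty]$, the \emph{minimax offset} is
\[
\beta(n,m,b)=\sup_{\cala}\,\inf_{\hat V}\,\sup_\mu\,|\E\hat V-\dv X|,
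\]
where the infimum is over estimators with $\operatorname{Var}\hat V\le e^b$ under every $\mu$. We write $\beta(n,m)=\beta(n,m,\infty)$.
\end{definition}

The offset is the part of the error that averaging does not remove. If we estimate the mean variance of an algorithm over $r$ tasks, each with its own distribution and an independent dataset, then the root mean squared error is at most the worst-case offset plus $(e^b/r)^{1/2}$.

\begin{remark}
The only difficult term in \eqref{eq:var}--\eqref{eq:gap} is $F^*(\E X^*)$. One run of $\cala$ estimates $\E F^*(X^*)$ and $\E X^*$ with no offset, and many seeds on one training set estimate $\E F^*(\E[X^*\mid T])$ with arbitrarily small offset. Hence $\beta(n,m)$ is also the minimax offset for the bias \eqref{eq:bias} and for the conditioning error \eqref{eq:gap}.
\end{remark}

Our benchmark is an observer who sees predictions from independent training sets. For real $k\ge0$, let
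\[
\err_k(K)=\min_{\deg\phi\le k}\ \max_{z\in K}|F^*(z)-\phi(z)|
\]
be the error of best approximation of $F^*$ by polynomials of total degree at most $k$.

\begin{restatable}{proposition}{propbaseline}\label{prop:baseline}
Among functions of $k\ge1$ independent copies of $X$, the minimax offset lies between $\err_{dk}(K)$ and $\err_k(K)$.
\end{restatable}

\section{Simulating independent training sets}

\subsection{The resampling walk}

Split the $n$ positions of the training set into $\nu$ nonempty blocks, and let $T_0$ consist of the first $n$ points. To obtain $T_{t+1}$ from $T_t$, choose a block uniformly at random and refill it with unused spare points. We run this walk for $M$ steps. When $M\ll\nu$, all of $T_0,\dots,T_M$ share most of their points. Even so, a signed combination of products along the walk has nearly the same expectation as a product over independent training sets.

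\begin{restatable}{proposition}{propwalk}\label{prop:walk}
For all integers $\nu,M,j\ge1$ there are real weights $w_j(t)$, indexed by the sequences $0=t_1\le\dots\le t_j\le M$ and depending only on $\nu,M,j$, such that $\sum_t|w_j(t)|\le e^{5M}$ and
\[
\Big|\sum_tw_j(t)\,\E\prod_{a=1}^jf_a(T_{t_a})-\prod_{a=1}^j\E f_a(T_0)\Big|\le C^j\exp\Big(-\frac{cM^2}{j\nu}\Big)
\]
for every $\mu$ and all measurable $f_1,\dots,f_j$ with values in $[-1,1]$. Here $c$ and $C$ are absolute.
\end{restatable}

The factors are arranged along a path for a reason. A polynomial in the transition operator of the walk approximates the expectation operator in $L^2$, and multiplication by a bounded function is bounded on $L^2$. Along a path these two operations alternate, so no stronger norm is ever needed.

\subsection{The estimator}

Rescale the dual coordinates so that $K=[-1,1]^d$, and let $\phi$ be a best approximation of $F^*$ of degree at most $J$. Run $\cala$ with $J$ independent seeds on each $T_t$, obtaining dual predictions $X^*_{t,1},\dots,X^*_{t,J}$. Form $\hat\phi$ from $\phi$ by replacing each nonconstant monomial as follows:
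\begin{equation}\label{eq:estimator}
z_{i_1}\cdots z_{i_j}\ \longmapsto\ \sum_tw_j(t)\prod_{a=1}^j(X^*_{t_a,a})_{i_a}.
\qquad\text{Then set}\quad \hat V=F^*(X^*_{0,1})-\hat\phi.
\end{equation}
This uses $\cala$ only as a black box, and $(M+1)J$ times. Larger blocks give a shorter walk and smaller weights, at the price of a smaller usable degree $J$. The relevant scales are
\[
k=\max\Big\{1,\frac m{\sqrt n}\Big\},\qquad k_b=\max\Big\{1,\sqrt{\frac{m\min(m,b)}n}\Big\},
\]
so that $k_b=k$ whenever $b\ge m$.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Suppose that $b=\infty$ or $m\le n$. For every Bregman divergence,
\[
\beta(n,m,b)\le \err_{ck_b}(K)+Ce^{-ck_b}.
\]
Once $k_b$ exceeds a constant, the bound is attained by \eqref{eq:estimator} with $M\le\min(m,b)$.
\end{restatable}

Since $\err_k(K)\to0$, the offset can be made to vanish as soon as $m/\sqrt n\to\infty$. If $m$ is any fixed fraction of $n$, any prescribed positive offset is reached with a variance and a number of training runs that do not grow with $n$.

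\section{The worth of a dataset}

\subsection{General statement}

The walk uses each spare point once, and discards points that leave the training set. One could hope to do better by reusing points, by training on duplicated or synthetic data as the bootstrap does, or by inspecting the code of $\cala$. Our main result says that none of this changes the exchange rate.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
For every Bregman divergence, all $n\ge1$ and all $m\ge0$, with $k=\max\{1,m/\sqrt n\}$,
\[
\err_{Ck}(\rho K)-Ce^{-ck}\ \le\ \beta(n,m)\ \le\ \err_{ck}(K)+Ce^{-ck}.
\]
\end{restatable}

By comparison with Proposition~\ref{prop:baseline}, this is the precise sense in which $n+m$ points are worth $\Theta(m/\sqrt n)$ independent training sets.

\begin{example}
Let $F^*(z)=|z|^s/s$ on $K=[-1,1]$, where $s>1$ is not an even integer. By a theorem of Bernstein, $\err_k(K)\asymp k^{-s}$~\citep{timan1963}. Since $\beta$ is nonincreasing in $m$, Theorem~\ref{thm:main} gives $\beta(n,m)\asymp(\sqrt n/m)^s$ for all $m\ge\sqrt n$. With $2n$ points, the minimax offset is of order $n^{-s/2}$, whereas two independent predictions leave a constant offset.
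\end{example}

When $F^*$ is a polynomial, as for the squared error, $\err_k$ is eventually zero and the lower bound is uninformative. Its content concerns the divergences whose central prediction enters non-polynomially.

\subsection{Hiding the central prediction}

The hard case of the lower bound is $\sqrt n\ll m\ll n$. We hide $L\approx m^2/n$ small angles $x_1,\dots,x_L$ behind $L$ locks. Each data point carries a share of the key to one random lock, and a lock opens when more than $N/L$ of its shares are present. The number of shares of a given key in a training set fluctuates by about $\sqrt{n/L}\approx m/L$. So a training set opens a constant fraction of the locks, and this is enough to make a bounded prediction whose mean is very nearly $\rho\cos(x_0+\dots+x_L)$, where $x_0$ is a public angle. However, by the pigeonhole principle, \emph{no} set of $N$ points opens every lock.

To state the consequence, let $\T=\R/2\pi\mathbb Z$, with representatives in $[-\pi,\pi]$. Take $K=[-1,1]^d$, and put $G(\theta)=F^*(\rho\cos\theta)$ for $\theta\in\T^d$, the cosine being applied to each coordinate.

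\begin{restatable}{lemma}{lemlocks}\label{lem:locks}
There are constants $c_0,\gamma>0$ with the following property. Let $\sqrt n\le m\le c_0n$, let $L=\lceil m^2/n\rceil+1$, and let $\varepsilon>\beta(n,m)$. Then there are bounded measurable functions $B_1,\dots,B_L$ of $x=(x_0,\dots,x_L)\in(\T^d)^{L+1}$ such that $B_l$ does not depend on $x_l$ and, for all $x$,
\[
\Big|\sum_{l=1}^LB_l(x)-G(x_0+\dots+x_L)\Big|\le\varepsilon+Ce^{-cL}+C\,\mathbf 1\Big\{\sum_{l=1}^L\|x_l\|^2>\gamma\Big\}.
\]
\end{restatable}

The indicator allows angles of size $L^{-1/2}\approx1/k$. One of them is always missing, and this blurs all frequencies of $G$ above order $k$. The proof of Theorem~\ref{thm:main} makes this exact by drawing the angles from a density that is a trigonometric polynomial.

\section{The cross-entropy loss}

For the cross-entropy loss, $F^*$ is analytic and $\err_k$ decays exponentially, so the remainder in Theorem~\ref{thm:main} can be as large as the main term. A second use of Lemma~\ref{lem:locks} removes this difficulty. We can also show that the large weights in \eqref{eq:estimator} are unavoidable.

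\begin{restatable}{theorem}{thmce}\label{thm:ce}
In the setting of Example~\ref{ex:ce}:
\begin{enumerate}[label=(\roman*)]
\item for all $n\ge1$ and $m\ge0$, we have $\ ce^{-Ck}\le\beta(n,m)\le Ce^{-ck}$;
\item for all $m\le cn$ and $b\ge1$, we have $\ ce^{-Ck_b}\le\beta(n,m,b)\le Ce^{-ck_b}$.
\end{enumerate}
\end{restatable}

Taking $m=0$ shows that the failure of conditional estimates identified in~\citep{adlam2022} is shared, in the worst case, by every method that uses only the training set. This includes any iterated bootstrap. Solving for $m$ and $b$ gives the cost of a prescribed accuracy.

\begin{restatable}{corollary}{corce}\label{cor:ce}
In the setting of Example~\ref{ex:ce}, let $\varepsilon>0$ be below a sufficiently small constant. The number of spare points necessary and sufficient for worst-case offset $\varepsilon$ is $\Theta(\sqrt n\log\frac1\varepsilon)$. For $C\sqrt n\log\frac1\varepsilon\le m\le cn$, the smallest worst-case variance compatible with this offset is
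\[
\exp\Theta\Big(\frac nm\log^2\frac1\varepsilon\Big).
\]
\end{restatable}

By Proposition~\ref{prop:baseline} and the estimate \eqref{eq:fourier} below, predictions from disjoint training sets need $\Theta(n\log\frac1\varepsilon)$ points to reach the same offset.

The lower bound in part (ii) rests on a different construction. The algorithm multiplies the signs of many sample means. A mean that is close to zero in the sample may belong to a feature whose sign often flips between training sets, or it may be a rare fluctuation of one of very many stable features. We choose two populations of features so that these explanations are almost impossible to tell apart.

\begin{restatable}{lemma}{lemparity}\label{lem:parity}
Let $0<p=m/n\le1/32$, and let $j\ge6$ be even. There are a function $W$ of $n$ points with values in $\{-1,1\}$ and two finitely supported priors $\pi_+,\pi_-$ on $\mu$ such that
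\[
\big|\E_{\pi_+}(\E_\mu W)^j-\E_{\pi_-}(\E_\mu W)^j\big|\ge e^{-Cj}
\qquad\text{and}\qquad
\chi^2(\mathbb P_+\|\mathbb P_-)\le e^{-j^2/(16p)},
\]
where $\mathbb P_\pm=\E_{\pi_\pm}\mu^{\otimes N}$ and $C$ is absolute.
\end{lemma}

\section{Conclusion}

In dual space, measuring bias and variance amounts to estimating one nonlinear function of a mean over training sets. We have shown that $m$ spare points allow polynomials of degree about $m/\sqrt n$ in this mean to be estimated almost without offset, and that no higher order of degree is possible. The loss enters only through the smoothness of its dual generator. For the cross-entropy loss, we also found the variance that must be paid for each level of accuracy.

These are worst-case statements about bounded dual predictions, and we have not tracked how the constants depend on the number of classes or the range of the logits. A small offset does not make a single estimate accurate: by Corollary~\ref{cor:ce}, the variance is necessarily very large when $m\ll n$. Finally, our lower bound under a variance constraint covers only the cross-entropy loss with $m\le cn$. We do not know whether Theorem~\ref{thm:upper} is sharp at finite $b$ for every divergence.

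\appendix
\section{Proofs}\label{app:proofs}

\subsection{Background}

An affine change of dual coordinates preserves \eqref{eq:var} and $\err_k$, so we take $K=[-1,1]^d$ unless stated otherwise. The function $F^*$ is bounded and Lipschitz on $K$. We use four known results.

\begin{enumerate}[label=(F\arabic*)]
\item\label{f:and} For $2^{-\nu}\le\eta\le1/3$, some real polynomial of degree $O(\sqrt{\nu\log(1/\eta)})$ is within $\eta$ of the AND function on $\{0,1\}^\nu$~\citep{buhrman1999}.
\item\label{f:kernel} For each integer $\ell\ge1$, the Fej\'er--Korovkin kernel $\kappa_\ell$ is a probability density on $\T$ and an even trigonometric polynomial of degree at most $\ell$, with $\int\kappa_\ell(x)\cos x\,dx=\cos\frac\pi{\ell+2}\ge1-5/\ell^2$~\citep{korovkin1960}.
\item\label{f:analytic} If $F^*$ is real analytic near $K$, then $\err_k(K)\le Ce^{-ck}$ (see, e.g.,~\citep{trefethen2017}).
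\item\label{f:two} There is an absolute $\omega\in(0,1)$ such that every $h$ analytic near the disk $|z|\le2r$ satisfies
\[
\max_{|z|\le r}|h|\le\Big(\max_{[-r,r]}|h|\Big)^{\omega}\Big(\max_{|z|\le2r}|h|\Big)^{1-\omega}.
\]
This is the two-constants theorem~\citep{ransford1995} for the disk slit along $[-r,r]$.
\end{enumerate}

We will average estimators over continuous families of distributions, so we note that $g(z)=\E[|\hat V|\mid\text{data}=z]$ is bounded for every estimator. It is finite at each tuple $z$, by integrability under the empirical distribution of $z$. If it were unbounded, we could pick distinct tuples $z^{(i)}$ with $g(z^{(i)})\ge(2^iN)^N$, and let $\mu$ be the mixture of their empirical distributions with weights $2^{-i}$. Then $z^{(i)}$ has probability at least $(2^iN)^{-N}$, so $\E|\hat V|=\infty$, a contradiction.

Given an estimator $\hat V$, we write $\hat U=F^*(X^*)-\hat V$, where $X$ is a run of $\cala$ on the first $n$ points. By \eqref{eq:var}, $\hat U$ estimates $F^*(\E X^*)$ with the same offset.

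\propbaseline*
\begin{proof}
A monomial of degree at most $k$ in $\E X^*$ is the expectation of a product of coordinates of distinct copies of $X^*$. With \eqref{eq:var}, this gives the upper bound. For the lower bound, let the coordinates of $X^*$ be independent signs with mean vector $z\in K$. The expectation of any function of $k$ copies, and in particular of $\hat U$, is then a polynomial in $z$ of degree at most $dk$.
\end{proof}

\subsection{Simulating independent training sets}

Write $\|Q\|_1$ for the sum of the absolute values of the coefficients of a polynomial. If $\deg Q\le g$ with $1\le g\le\nu$, and $|Q|\le1$ on $\{0,1/\nu,\dots,1\}$, then
\begin{equation}\label{eq:coef}
\|Q\|_1\le22^g.
\end{equation}
To see this, interpolate at the grid points $0,h,\dots,gh$, where $h=\lfloor\nu/g\rfloor/\nu\ge1/(2g)$. The $i$th Lagrange polynomial has norm at most $(2/h)^g/(i!(g-i)!)$, and these bounds sum to $(4/h)^g/g!\le(8e)^g$. Interpolating in each variable shows likewise that a polynomial of degree at most $J$ that is bounded by $1$ on $K$ has norm at most $22^{dJ}$.

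\propwalk*
\begin{proof}
For $j=1$ take the weight $1$. Assume $j\ge2$.

The walk is a stationary Markov chain. Its transition operator on $L^2(\mu^{\otimes n})$ is $P=\frac1\nu\sum_iE_i$, where $E_i$ integrates out block $i$. The $E_i$ are commuting orthogonal projections. So $P$ is self-adjoint, its spectrum lies in $\{0,1/\nu,\dots,1\}$, and its eigenspace for the eigenvalue $1$ consists of the constants. Let $\Pi$ be the projection onto the constants. Viewing $f_1,\dots,f_{j-1}$ as multiplication operators of norm at most $1$,
\begin{equation}\label{eq:chain}
\prod_a\E f_a(T_0)=\langle1,f_1\Pi f_2\cdots\Pi f_j\rangle,\qquad
\E\prod_af_a(T_{t_a})=\langle1,f_1P^{t_2-t_1}f_2\cdots P^{t_j-t_{j-1}}f_j\rangle.
\end{equation}

For each integer $g\ge1$ there is a polynomial $Q_g$ of degree at most $\min(g,\nu)$ such that
\[
Q_g(1)=1,\qquad|Q_g(i/\nu)|\le\min\{1,Ce^{-cg^2/\nu}\}\quad(0\le i<\nu).
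\]
For $g\ge\nu$, interpolate exactly. For $g<\nu$, put $\eta=e^{-cg^2/\nu}$ with $c$ small. If $\eta>1/3$, take $Q_g=1$. Otherwise, symmetrize the polynomial in \ref{f:and}, write it as a polynomial in the fraction of ones, and divide by its value at $1$.

Let $u=\lceil\sqrt\nu\rceil$, $R_1=Q_u$, and $R_s=Q_{su}-Q_{(s-1)u}$ for $s\ge2$. By the spectral theorem and \eqref{eq:coef},
\[
\Pi=\sum_{s\ge1}R_s(P),\qquad\|R_s(P)\|\le Ce^{-cs^2},\qquad\deg R_s\le su,\qquad\|R_s\|_1\le44^{su}.
\]
Substitute this series for each of the $j-1$ projections in \eqref{eq:chain}. Keep the terms $(s_1,\dots,s_{j-1})$ with $u\sum_as_a\le M$, and expand them in powers of $P$. By the second identity in \eqref{eq:chain}, the result has the form $\sum_tw_j(t)\E\prod_af_a(T_{t_a})$ with $t_j\le M$. This defines the weights. At most $2^M$ tuples are kept, and each contributes total weight at most $44^M$. Hence $\sum_t|w_j(t)|\le88^M\le e^{5M}$.

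Each discarded tuple satisfies $\sum_as_a^2\ge(\sum_as_a)^2/j\ge M^2/(4j\nu)$. So the discarded terms sum to at most
\[
\sum_{\text{discarded}}\ \prod_aCe^{-cs_a^2}\le e^{-cM^2/(8j\nu)}\Big(\sum_{s\ge1}Ce^{-cs^2/2}\Big)^{j-1}.\qedhere
\]
\end{proof}

\thmupper*
\begin{proof}
If $k_b$ is below any fixed constant, the estimator $0$ satisfies the bound for a large enough $C$. So assume that $k_b$ is large.

Let $f_i(T)=\E[X_i^*\mid T]$. The seeds are independent, so the conditional expectation of $\prod_a(X^*_{t_a,a})_{i_a}$ given the walk is $\prod_af_{i_a}(T_{t_a})$. Also $|\phi|\le2\max_K|F^*|$ on $K$, so $\|\phi\|_1\le C^{J+1}$. Proposition~\ref{prop:walk} gives
\[
|\E\hat V-\dv X|\le\err_J(K)+C^{J+1}e^{-cM^2/(J\nu)},\qquad|\hat V|\le C^{J+1}e^{5M}.
\]
Take $J=\lfloor c_1M/\sqrt\nu\rfloor$ with $c_1$ a small constant. As long as $J\ge1$, we obtain
\[
|\E\hat V-\dv X|\le\err_{c_1M/\sqrt\nu}(K)+Ce^{-M/\sqrt\nu},\qquad\hat V^2\le C^M.
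\]

For $b=\infty$, use blocks of size one and $M=m$. Then $M/\sqrt\nu=k$.

For finite $b$ and $m\le n$, note that $\min(m,b)\ge k_b^2$ is large. Let $M=\lfloor c_2\min(m,b)\rfloor\ge1$, with $c_2\le1$ small enough that $C^M\le e^b$. Use $\nu=\lceil n/\lfloor m/M\rfloor\rceil$ blocks of size at most $\lfloor m/M\rfloor$. The walk consumes at most $m$ spare points, and $\nu\le3nM/m$. Therefore $M/\sqrt\nu\ge\sqrt{Mm/(3n)}\ge ck_b$.
\end{proof}

\subsection{The worth of a dataset}

\lemlocks*
\begin{proof}
Let $\tau=\lfloor N/L\rfloor+1$, so that $L\tau>N$. Fix a prime $r>1+n^2e^L$. Encode elements of $\T^d$ injectively, through their base-$r$ digits, as sequences in $\mathbb F_r^{\mathbb N}$.

\emph{The distributions.} Given $x$, let $\bar x_l$ be the encoding of $x_l$. For $1\le l\le L$ put
\[
S_l(\zeta)=\bar x_l+\sum_{i=1}^{\tau-1}a_{l,i}\zeta^i,\qquad\zeta\in\mathbb F_r,
\]
with coefficients $a_{l,i}\in\mathbb F_r^{\mathbb N}$. This is Shamir's scheme~\citep{shamir1979}, applied to each digit. The values of $S_l$ at $\tau$ distinct points determine $x_l$. If the coefficients are independent and uniform, then the values at fewer than $\tau$ distinct nonzero points are independent and uniform, whatever $x_l$ is. Let $\mu_{x,a}$ be the law of $(x_0,l,\zeta,S_l(\zeta))$, where the \emph{label} $(l,\zeta)$ is uniform on $\{1,\dots,L\}\times(\mathbb F_r\setminus\{0\})$. Call lock $l$ \emph{open} in a sample if it occurs with at least $\tau$ distinct values of $\zeta$.

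\emph{A training set opens many locks.} We have $2\le L\le3c_0^2n$ and $L\ge m^2/n$. For small $c_0$ it follows that
\[
\tau\le n/L+m/L+1\le n/L+2\sqrt{n/L}.
\]
The number of training points belonging to a given lock is binomial, with mean $n/L$ and variance at least $n/(2L)$. By the Berry--Esseen theorem, if $c_0$ is small enough, this number reaches $\tau$ with probability at least $4q$, where $q>0$ is absolute. Multinomial counts are negatively associated, so the Chernoff bound applies to the number of counts that reach $\tau$~\citep{dubhashi1998}. Two training points share a value of $\zeta$ with probability at most $n^2/(r-1)\le e^{-L}$. Hence at least $2qL$ locks are open, except with probability $Ce^{-cL}$.

\emph{The algorithm.} Draw $s\sim\operatorname{Bin}(L,q)$. If fewer than $s$ locks are open, declare failure and output $X^*=0$. Otherwise choose a uniformly random set $I$ of $s$ open locks, decode their angles, and compute, coordinate by coordinate,
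\[
\Psi(I)=\rho\operatorname{Re}\Big[e^{ix_0}\prod_{l\in I}\Big(1+\frac{e^{ix_l}-1}q\Big)\Big].
\]
Output $\Psi(I)$ clipped to $K$. On inputs that cannot come from any $\mu_{x,a}$, output $0$. This defines a single algorithm, which does not depend on $x$ or $a$.

Failure has probability at most $Ce^{-cL}$, since $\Pr(s>2qL)\le e^{-cL}$. For the analysis, define $I$ on the failure event as a uniformly random set of $s$ locks. Then the law of $I$ is invariant under permutations of the locks, and $|I|\sim\operatorname{Bin}(L,q)$. So $I$ contains each lock independently with probability $q$, and
\[
\E\Psi(I)=\rho\operatorname{Re}\prod_{l=0}^Le^{ix_l}=\rho\cos(x_0+\dots+x_L).
\]
For real $t$ we have $|1+(e^{it}-1)/q|^2=1+2(1-q)(1-\cos t)/q^2\le e^{t^2/q^2}$. Put $\gamma=2q^2\log(1/\rho)$. If $\sum_{l\ge1}\|x_l\|^2\le\gamma$, then $\Psi(I)\in K$ for every set $I$, and no clipping occurs. In that case $\E X^*$ is within $Ce^{-cL}$ of $\E\Psi(I)$. As $F^*$ is bounded and Lipschitz, we get under every $\mu_{x,a}$
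\begin{equation}\label{eq:meanclose}
|F^*(\E X^*)-G(x_0+\dots+x_L)|\le Ce^{-cL}+C\,\mathbf 1\Big\{\sum_{l\ge1}\|x_l\|^2>\gamma\Big\}.
\end{equation}

\emph{The estimator misses a lock.} Take an estimator for this algorithm with offset at most $\varepsilon$. Let $B(x)$ be the expectation of $\hat U$ under $\mu_{x,a}$, averaged over independent uniform coefficients $a$. The $N$ labels are independent of $a$, and their law does not depend on $x$. Since $L\tau>N$, some lock occurs fewer than $\tau$ times among them. Let $B_l(x)$ be the contribution to $B(x)$ of the event that $l$ is the first such lock. Given any labels in this event, the law of the data does not depend on $x_l$, so neither does $B_l$. Finally $B=\sum_lB_l$, and the claim follows from \eqref{eq:meanclose} and the bound on the offset.
\end{proof}

\thmmain*
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, $\beta$ is nonincreasing in $m$, so we may assume $m\ge\sqrt n$; raising $m$ to $\lceil\sqrt n\rceil$ changes $k$ by a factor of at most $2$. Let $\varepsilon>\beta(n,m)$.

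We use the following observation. Suppose that a trigonometric polynomial of degree at most $g$ in each coordinate is uniformly within $\delta$ of $G$. Averaging over sign changes of the coordinates gives a polynomial in $\cos\theta$ of total degree at most $dg$ with the same property. Hence $\err_{dg}(\rho K)\le\delta$.

\emph{Case 1: $m\le c_0n$.} Take $B_1,\dots,B_L$ from Lemma~\ref{lem:locks}, where $k^2\le L\le3k^2$. For an integer $\ell\ge5$, define the probability density
\[
\tilde\kappa(t)=Z^{-1}\kappa_\ell(t)\cos^{2\ell}(t/2)
\]
on $\T$. It is a trigonometric polynomial of degree at most $2\ell$. Since $\cos^{2\ell}(t/2)\ge1-\ell(1-\cos t)/2$, fact \ref{f:kernel} gives $Z\ge1-5/(2\ell)\ge e^{-5/\ell}$. Since $\cos^{2\ell}(t/2)\le e^{-\ell t^2/4}$ on $[-\pi,\pi]$, we also have $\int e^{\ell t^2/4}\tilde\kappa(t)\,dt\le1/Z\le e^{5/\ell}$.

Draw all coordinates of $x_1,\dots,x_L$ independently from $\tilde\kappa$. By Markov's inequality,
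\[
\Pr\Big(\sum_{l\ge1}\|x_l\|^2>\gamma\Big)\le\exp\Big(\frac{5dL}\ell-\frac{\gamma\ell}4\Big)\le e^{-k}
\]
for $\ell=\lceil C_1k\rceil$ with $C_1$ a large constant. Define
\[
\bar B(\theta)=\sum_{l=1}^L\E\,B_l(\theta-x_1-\dots-x_L,\ x_1,\dots,x_L).
\]
By Lemma~\ref{lem:locks}, $|\bar B-G|\le\varepsilon+Ce^{-ck}$ everywhere. In the $l$th term, $x_l$ enters only through the first argument. Integrating over $x_l$ is therefore a convolution with $\tilde\kappa^{\otimes d}$ in the variable $\theta$. So every term is a trigonometric polynomial of degree at most $2\ell$ in each coordinate, and
\[
\err_{2d\ell}(\rho K)\le\varepsilon+Ce^{-ck}.
\]

\emph{Case 2: $m>c_0n$.} Choose $\ell=\lceil C_2\sqrt n\rceil$ with $C_2$ so large that $\alpha=\cos^n\frac\pi{\ell+2}\ge\rho$. Let $\mu_\theta$ have density $\kappa_\ell^{\otimes d}(\cdot-\theta)$ on $\T^d$. On training points $\xi_1,\dots,\xi_n$, let the algorithm output $X^*=(\rho/\alpha)\cos(\xi_1+\dots+\xi_n)$. Then $\E X^*=\rho\cos(n\theta)$.

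For an estimator with offset at most $\varepsilon$, the function $\theta\mapsto\E_{\mu_\theta}\hat U$ is within $\varepsilon$ of $G(n\theta)$. It is a trigonometric polynomial of degree at most $N\ell$ in each coordinate, because the joint density is one. Averaging over the shifts in $(2\pi/n)\mathbb Z^d$ leaves a trigonometric polynomial in $n\theta$ of degree at most $N\ell/n\le Ck$ in each coordinate. Letting $\varepsilon\downarrow\beta(n,m)$, we get
\begin{equation}\label{eq:largem}
\beta(n,m)\ge\err_{Ck}(\rho K)\qquad\text{for }m>c_0n.
\end{equation}
Taking the same limit in Case 1 completes the proof.
\end{proof}

\subsection{The cross-entropy loss}

\lemparity*
\begin{proof}
Let $\Phi$ be the standard normal distribution function, and define the entire functions
\[
y(\theta)=2\Phi(\theta)-1,\qquad a(\theta)=e^{(1+p)\theta^2/2}\big(1-y(\theta)^j\big).
\]
The function $a$ is even and nonnegative on $\R$. For $\theta>0$, the Gaussian tail bound gives
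\begin{equation}\label{eq:atail}
a(\theta)\le2j\,e^{(1+p)\theta^2/2}\Phi(-\theta)\le j\,e^{p\theta^2/2}/\theta.
\end{equation}
Put $H=\lfloor j^2/(16p)\rfloor$. Then $2H\ge j^2/(16p)$, and in particular $2H/j\ge10$.

\emph{Step 1: interpolation does not reproduce $a$.} For $1\le i\le H$, let
\[
\theta_i=\frac{2i-1}j,\qquad\Lambda_i(z)=\prod_{l\ne i}\frac{\theta_l^2-z^2}{\theta_l^2-\theta_i^2}.
\]
Wallis' product gives $|\Lambda_1(0)|\le4/\pi<2$. Using $(2l-1)^2-(2i-1)^2=4(l-i)(l+i-1)$,
\[
|\Lambda_i(0)|=\frac{|\Lambda_1(0)|}{2i-1}\prod_{l=1}^{i-1}\frac{H-l}{H+l}\le\frac2{2i-1}e^{-i(i-1)/H}.
\]
For complex $z$ we have
\begin{equation}\label{eq:cosh}
\prod_l\big(1+|z|^2/\theta_l^2\big)\le\cosh(\pi j|z|/2)\le e^{2j|z|},
\end{equation}
so $|\Lambda_i(z)|\le e^{2j|z|}|\Lambda_i(0)|$. Moreover $p\theta_i^2/2\le i(i-1)/H+1/32$, because $p/j^2\le1/(16H)$. With \eqref{eq:atail}, these bounds give
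\begin{equation}\label{eq:lagr}
\sum_i|\Lambda_i(z)|\,a(\theta_i)\le e^{2j|z|}\sum_i\frac{2e^{1/32}j^2}{(2i-1)^2}\le3j^2e^{2j|z|}.
\end{equation}

Let $\Delta(z)=a(z)-\sum_i\Lambda_i(z)a(\theta_i)$. This is an even entire function with $|\Delta|\le e^{Cj}$ on $|z|\le20$. At the imaginary point $z_0=10\sqrt{-1}$ we have $|y(z_0)|=\sqrt{2/\pi}\int_0^{10}e^{t^2/2}dt\ge e^{40}$. Since $j\ge6$,
\[
|\Delta(z_0)|\ge e^{-100}(e^{40j}-1)-3j^2e^{20j}\ge1.
\]
By \ref{f:two}, there is $\theta_0\in[0,10]$ with $|\Delta(\theta_0)|\ge e^{-Cj}$. Define the signed measure $\sigma=\delta_{\theta_0}-\sum_i\Lambda_i(\theta_0)\delta_{\theta_i}$. Using \eqref{eq:lagr} for the second inequality,
\begin{equation}\label{eq:sigma}
\Big|\int a\,d\sigma\Big|\ge e^{-Cj},\qquad\int a\,d|\sigma|\le e^{Cj}.
\end{equation}

\emph{Step 2: interpolation nearly reproduces the likelihood.} For a finitely supported measure $w$, write $\tilde w(t)=\int\cosh(\theta t)\,dw(\theta)$. Then $\tilde\sigma(t)$ is the error at $\theta_0$ of interpolating $\theta\mapsto\cosh(\theta t)$ at the $2H$ nodes $\pm\theta_i$. These nodes and $\theta_0$ lie in $[-2H/j,2H/j]$. We apply the Lagrange remainder formula, then \eqref{eq:cosh} and $\prod_i\theta_i^2\le(2H)!\,j^{-2H}$, and then $s\le e^{s-1}$:
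\begin{equation}\label{eq:remainder}
|\tilde\sigma(t)|\le\frac{|t|^{2H}e^{2H|t|/j}}{(2H)!}\prod_{i=1}^H|\theta_0^2-\theta_i^2|
\le e^{20j}\Big(\frac{|t|}j\Big)^{2H}e^{2H|t|/j}\le e^{20j-2H+4H|t|/j}.
\end{equation}

\emph{Step 3: the priors.} Let $\sigma_\pm$ be the positive and negative parts of $\sigma$. Put
\[
\theta_*=8H/j,\qquad w_\pm=\lambda\big(\sigma_\pm+e^{-2H}\delta_{\theta_*}\big).
\]
Since $p\theta_*^2/2\le2H$ and $\theta_*\ge1$, \eqref{eq:atail} gives $e^{-2H}a(\theta_*)\le j$. By \eqref{eq:sigma}, we can choose $\lambda=e^{-Cj}$ such that $\int a\,dw_\pm\le1$ and $\lambda e^{40j}\le1/6$.

A data point has $r$ independent real features, where $r$ is large. Under $\pi_\pm$, the laws of the features are drawn independently as follows. For each atom $\theta$ of $w_\pm$, with probability $e^{(1+p)\theta^2/2}w_\pm(\{\theta\})/r$ the feature is Gaussian, with variance $1$ and with mean $\theta/\sqrt n$ times a fair random sign. With the remaining probability it is the constant $1$.

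Let $W$ be the product, over features, of the sign of the sum of the $n$ training values. A Gaussian feature contributes a factor $\pm y(\theta)$ to $\E_\mu W$, and a constant feature contributes $1$. As $j$ is even,
\[
\E_{\pi_\pm}(\E_\mu W)^j=\Big(1-\frac1r\int a\,dw_\pm\Big)^r\ \xrightarrow[r\to\infty]{}\ \exp\Big(-\int a\,dw_\pm\Big).
\]
The two limits differ by at least $e^{-1}\lambda|\int a\,d\sigma|$. With \eqref{eq:sigma}, this proves the first claim for large $r$.

\emph{Step 4: the data.} Consider the $N$ observed values of one feature, and let $t$ be their sum divided by $\sqrt n$. For mean $\theta/\sqrt n$, their density with respect to $\mathcal N(0,I_N)$ is $e^{\theta t-(1+p)\theta^2/2}$. So under $\mathbb P_\pm$, their law is the sum of a part with density $\tilde w_\pm(t)/r$ and an atom of mass $1-O(1/r)$ at $(1,\dots,1)$. Here $O(\cdot)$ refers to $r\to\infty$ with everything else fixed.

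We have $\tilde w_+-\tilde w_-=\lambda\tilde\sigma$ and $\tilde w_-(t)\ge\frac\lambda2e^{-2H+8H|t|/j}$. By \eqref{eq:remainder}, the $\chi^2$ divergence for one feature is at most
\[
\frac1r\sup_t\frac{\lambda^2\tilde\sigma(t)^2}{\tilde w_-(t)}+O(r^{-2})\le\frac{2\lambda e^{40j-2H}}r+O(r^{-2})\le\frac{e^{-2H}}{2r}
\]
for large $r$. The features are independent under $\mathbb P_\pm$. Hence $\chi^2(\mathbb P_+\|\mathbb P_-)\le\exp(e^{-2H}/2)-1\le e^{-2H}\le e^{-j^2/(16p)}$.
\end{proof}

\thmce*
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:upper} and \ref{f:analytic}.

\emph{Reduction to one dimension.} In the original logit coordinates, let $v$ be the indicator vector of $d_1=\lceil d/2\rceil$ coordinates, and let $z_0=v\log\frac{d+1-d_1}{d_1}$. The entries of $z_0$ lie in $[0,\log2]$, so $z_0+2tv\in K$ for $|t|\le1/8$. On this segment,
\[
F^*(z_0+2tv)=\log\big(2(d+1-d_1)\big)+t+\log\cosh t.
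\]
Affine terms do not contribute to \eqref{eq:var}. It therefore suffices to prove the lower bounds for $F^*(t)=\log\cosh t$ on $K=[-1/8,1/8]$. We will use the product formula
\begin{equation}\label{eq:product}
\log\cosh t=\sum_{l\ge1}\log\Big(1+\frac{t^2}{(l-\frac12)^2\pi^2}\Big).
\end{equation}

\emph{Lower bound in (i).} Take $\rho=1/2$, so that $G(\theta)=\log\cosh(\frac1{16}\cos\theta)$. Write $\hat G(j)=\frac1{2\pi}\int G(\theta)e^{-ij\theta}d\theta$. Since $|1+re^{2i\theta}|^2=(1-r)^2+4r\cos^2\theta$, the $l$th term of \eqref{eq:product} at $t=\frac1{16}\cos\theta$ equals a constant plus $\log|1+r_le^{2i\theta}|^2$, for some $r_l\in(0,1)$. Its Fourier coefficient at $2s$ is $(-1)^{s-1}r_l^s/s$. These coefficients have the same sign for all $l$. Hence, for every even $j\ge2$,
\begin{equation}\label{eq:fourier}
\err_{j-1}(\rho K)\ge|\hat G(j)|\ge\tfrac2j\,r_1^{j/2}\ge e^{-Cj}.
\end{equation}

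By monotonicity in $m$, we may assume that $k$ exceeds any fixed constant. If $m>c_0n$, the claim follows from \eqref{eq:largem} and \eqref{eq:fourier}. Otherwise let $\varepsilon>\beta(n,m)$ and apply Lemma~\ref{lem:locks}. Choose an even $j\le Ck$ large enough that $h=\pi/(2j)$ satisfies $Lh^2\le\gamma$. Let $x_0=\theta$ and $x_l=h\eta_l$, where $\eta_1,\dots,\eta_L$ are independent fair signs. Then $\E[\eta_1\cdots\eta_L\,B_l(x)]=0$ for every $l$, because $B_l$ does not depend on $\eta_l$. So for all $\theta$,
\[
\Big|\E\Big[\eta_1\cdots\eta_L\,G\Big(\theta+h\sum_l\eta_l\Big)\Big]\Big|\le\varepsilon+Ce^{-cL}.
\]
The $j$th Fourier coefficient of the expectation on the left is $(i\sin jh)^L\hat G(j)=i^L\hat G(j)$. By \eqref{eq:fourier}, $\varepsilon\ge e^{-Ck}-Ce^{-ck^2}$. This is at least $\frac12e^{-Ck}$ for large $k$.

\emph{Lower bound in (ii).} If $b\ge m$, then $k_b=k$ and (i) applies. So let $1\le b<m$ and $p=m/n$, which gives $k_b=\max\{1,\sqrt{pb}\}$. Let $j$ be the least even integer with $j\ge8k_b$, and take $W$ and $\pi_\pm$ from Lemma~\ref{lem:parity}. The function
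\[
\Gamma(s)=\E_{\pi_+}\log\cosh(s\,\E_\mu W)-\E_{\pi_-}\log\cosh(s\,\E_\mu W)
\]
is analytic for $|s|<\pi/2$ and bounded by $1$ for $|s|\le1/4$. By \eqref{eq:product}, the $j$th Taylor coefficient of $\log\cosh$ has modulus at least $\frac2j(2/\pi)^j$. So the $j$th Taylor coefficient of $\Gamma$ has modulus at least $e^{-Cj}$. Cauchy's estimate gives $\max_{|s|\le1/8}|\Gamma|\ge e^{-Cj}$. By \ref{f:two}, there is a real $s\in[-1/8,1/8]$ with $|\Gamma(s)|\ge e^{-C_3j}$, where $C_3$ is absolute.

Consider the algorithm $X^*=sW$. Its variance is $\log\cosh s-\log\cosh(s\,\E_\mu W)\in[0,1]$, and the two prior means of this variance differ by $|\Gamma(s)|$. Let $\hat V$ have offset at most $\varepsilon\le1$ and variance at most $e^b$. Then $\E\hat V^2\le e^b+4\le e^{2b}$ under every $\mu$. By the Cauchy--Schwarz inequality,
\[
e^{-C_3j}\le2\varepsilon+|\E_{\mathbb P_+}\hat V-\E_{\mathbb P_-}\hat V|
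\le2\varepsilon+\sqrt{\chi^2(\mathbb P_+\|\mathbb P_-)\,\E_{\mathbb P_-}\hat V^2}
\le2\varepsilon+e^{b-j^2/(32p)}.
\]
Since $b\le j^2/(64p)$, the last term is at most $e^{-j^2/(64p)}$. This is at most $\frac12e^{-C_3j}$ when $p$ is below an absolute constant. Therefore $\varepsilon\ge\frac14e^{-C_3j}$, and $j\le10k_b$ completes the proof.
\end{proof}

\corce*
\begin{proof}
By Theorem~\ref{thm:ce}(i), offset $\varepsilon$ requires $k\ge c\log(1/\varepsilon)$ and is attained once $k\ge C\log(1/\varepsilon)$. For small $\varepsilon$ both thresholds exceed $1$, so they are conditions on $m/\sqrt n$. By Theorem~\ref{thm:ce}(ii), the same holds with $k_b$ in place of $k$. Thus $b\ge c\frac nm\log^2(1/\varepsilon)$ is necessary. Conversely, $b=C\frac nm\log^2(1/\varepsilon)$ is sufficient provided that $b\le m$, which holds in the stated range of $m$.
\end{proof}

\end{document}
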